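\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[3]
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ev}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{How Much Worse Than Gaussian Can Fading Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-coherent single-antenna channel with a peak-power constraint and stationary fading $\{H_k\}$ of unit second moment is compared with the Gaussian fading channel of the same mean and spectrum. It is shown that, at every signal-to-noise ratio (SNR), its capacity is at least the Gaussian capacity plus $\E\log|H_1|^2-\log 6$. It is also shown that the ratio of the two capacities is asymptotically at least $\Pr[H_1\neq0]$, and that this bound is attained for every positive rational value of that probability. When $\E\log|H_1|^2$ is finite, the difference of the capacities is bounded if, and only if, a relative entropy rate between the two fading laws is finite. When both quantities are finite and the Gaussian pre-log is zero, the capacity is determined up to a term that vanishes at high SNR, whether or not the fading is regular. The two lower bounds are extended, with constants determined by the worst transmit direction, to several statistically dependent transmit antennas and one receive antenna.
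\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper compares the capacity of a non-coherent flat-fading channel with that of the Gaussian fading channel having the same second-order statistics. Koch and Lapidoth \cite{KL06} proved that, if the fading is almost surely nonzero, then the Gaussian channel does not have the larger pre-log. Such a comparison ignores all terms of order $o(\log\mathrm{SNR})$, and it is void when the Gaussian pre-log is zero. We compare the capacities themselves, at every SNR and for every spectrum, and we determine by how much a fading law can beat the Gaussian one at high SNR. We first fix the model and recall what is known.

\subsection{Channel Model}

The input $x_k\in\mathbb{C}$ produces the output
\begin{equation}
Y_k=H_kx_k+Z_k. \label{eq:channel}
\end{equation}
The noise variables $Z_k$ are independent and identically distributed (IID), circularly-symmetric, and Gaussian of unit variance. The fading $\{H_k\}$ is stationary with mean $d$ and $\E|H_1|^2=1$. Its spectral distribution function $F$ is defined by
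\[
\E\bigl[(H_{k+m}-d)(H_k-d)^*\bigr]=\int_{-1/2}^{1/2}e^{\mathrm{i}2\pi m\lambda}\,\mathrm{d}F(\lambda).
\]
Fading, noise, and inputs are independent. (In \cite{KL06} the variance is normalized instead of the second moment, which merely rescales the SNR.)

Writing $\rho$ for the SNR and $X_1^n$ for $X_1,\ldots,X_n$, we define the capacity as
\begin{equation}
C_H(\rho)\triangleq\lim_{n\to\infty}\frac1n\sup I(X_1^n;Y_1^n), \label{eq:cap}
\end{equation}
where the supremum is over the \emph{admissible} inputs, those with $|X_k|^2\le\rho$ for all $k$. Concatenating independent blocks shows that the supremum is superadditive in $n$. The limit therefore exists and equals the supremum over $n$. Clearly $C_H(\rho)\le\log(1+\rho)$. Ergodicity gives \eqref{eq:cap} its operational meaning, but none of our bounds requires it.

Throughout, $\{G_k\}$ is the Gaussian fading with the same $d$ and $F$, where $\{G_k-d\}$ is circularly-symmetric, and $C_G$ is its capacity. We set
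\[
L_H\triangleq\E\log|H_1|^2\in[-\infty,0]
\]
and note that $L_G$ is finite. Logarithms are natural, $\Ent$ denotes entropy, $h$ differential entropy, and $\gamma$ Euler's constant. We write $a^+=\max\{a,0\}$ and $\E[A;\ev]=\E[A\ind_\ev]$.

\subsection{The Pre-Log and the Fading Number}

The pre-log is $\Pi_H\triangleq\varlimsup_{\rho\to\infty}C_H(\rho)/\log\rho$. Lapidoth \cite{L05} bounded $C_G$ in terms of the error in predicting the fading from its noisy past, and obtained
\begin{equation}
\Pi_G=\mu(\{\lambda:F'(\lambda)=0\}), \label{eq:prelog}
\end{equation}
with $\mu$ the Lebesgue measure; see \cite{CV07} for block-stationary fading. The theorem of \cite{KL06} states that $\Pi_H\ge\Pi_G$ for ergodic fading with $\Pr[H_1=0]=0$. The journal version \cite{KL10} shows by an on-off example that a mass point at zero can reverse this inequality. It also treats several independent transmit antennas, using the Gaussian pre-log from \cite{KL05}.

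Much more is known for regular fading, that is, when the differential entropy rate $h(\{H_k\})$ is finite. For ergodic regular fading, Lapidoth and Moser \cite{LM03} found that
\begin{equation}
C_H(\rho)=\log\log\rho+\log\pi+L_H-h(\{H_k\})+o(1). \label{eq:number}
\end{equation}
The constant term is called the fading number. Between regular fading and fading of positive pre-log lie the spectra for which $F'>0$ almost everywhere but $\log F'$ is not integrable. Here $C_G$ can grow, for example, like a fractional power of $\log\rho$ \cite{L05}; see also \cite{K09}. We know of no earlier expansion with error $o(1)$ in this range, even for Gaussian fading.

\subsection{The Main Results}

Our first theorem holds at every SNR, and its constants do not depend on the spectrum.

\begin{theorem}\label{thm:main}
For every stationary fading process with $\E|H_1|^2=1$ and every $\rho>0$,
\begin{align}
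C_H(\rho)&\ge C_G(\rho)+L_H-\log6, \label{eq:add}\\
C_H(\rho)&\ge\E\Bigl[\Bigl(C_G(\rho)+\log\frac{|H_1|^2}{6}\Bigr)^{+}\Bigr]-\frac3e. \label{eq:plus}
\end{align}
Consequently,
\begin{equation}
\varliminf_{\rho\to\infty}\frac{C_H(\rho)}{C_G(\rho)}\ge\Pr[H_1\ne0]. \label{eq:ratio}
\end{equation}
Conversely, let $p\in(0,1]$ be rational, and let $\{G^\circ_k\}$ be zero-mean, unit-variance Gaussian fading with a continuous spectral distribution function. Then there is a stationary and ergodic $\{H_k\}$ with $\Pr[H_1\neq0]=p$ for which $C_G=C_{G^\circ}$ and
\begin{equation}
C_H(\rho)\le p\,C_G(\rho)+p\log(1/p),\qquad\rho>0. \label{eq:tight}
\end{equation}
\end{theorem}

When $\Pr[H_1=0]=0$, the bound \eqref{eq:ratio} implies the theorem of \cite{KL06}, and it remains informative however slowly $C_G$ grows.

The second theorem identifies the fading laws that are essentially as bad as the Gaussian law. Let
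\begin{equation}
\psi(u)\triangleq\int_{-1/2}^{1/2}\log\bigl(F'(\lambda)+e^u\bigr)\,\mathrm{d}\lambda,\qquad
R(s)\triangleq\max_{w>0}\{\log w-\psi(w-s)\}. \label{eq:R}
\end{equation}
If $\mat K_n$ is the covariance matrix of $H_1^n$, then Szeg\H{o}'s theorem \cite{GS58} states that
\begin{equation}
\lim_{n\to\infty}\frac1n\log\det(\mat K_n+e^u\mat I)=\psi(u). \label{eq:szego}
\end{equation}
Let $\Delta(u)$ be the relative entropy rate of $\{H_k+e^{u/2}Z_k\}$ with respect to $\{G_k+e^{u/2}Z_k\}$. These processes have equal means and covariances, so
\begin{equation}
\Delta(u)=\log(\pi e)+\psi(u)-h(\{H_k+e^{u/2}Z_k\}). \label{eq:Delta}
\end{equation}
By data processing, $\Delta(\cdot)$ is nonincreasing. We put $\Delta_H\triangleq\lim_{u\to-\infty}\Delta(u)\in[0,\infty]$, so that $\Delta_G=0$.

\begin{theorem}\label{thm:exact}
Let $\{H_k\}$ be stationary with $\E|H_1|^2=1$ and $L_H>-\infty$.

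(a) If $\Delta_H<\infty$, then $C_H(\rho)-C_G(\rho)$ is bounded in $\rho$. If $\Delta_H=\infty$, then it tends to $+\infty$ as $\rho\to\infty$.

(b) If $\Delta_H<\infty$ and $F'>0$ almost everywhere, then, as $\rho\to\infty$,
\begin{equation}
C_H(\rho)=R(\log\rho)-1+L_H+\Delta_H+o(1). \label{eq:exact}
\end{equation}
In particular, $C_H(\rho)-C_G(\rho)\to\Delta_H+L_H-L_G$.
\end{theorem}

For regular fading, $R(s)=\log s-\psi(-\infty)+o(1)$, and \eqref{eq:exact} reduces to \eqref{eq:number}. The role of $\Delta_H$ parallels that of relative entropy in Ihara's bounds for additive noise \cite{I78}.

Theorem~\ref{thm:main} follows from the lower bound of Section~\ref{sec:lb}. Theorem~\ref{thm:exact} follows from the upper bound of Section~\ref{sec:ub} and the analysis in Section~\ref{sec:asym}. Section~\ref{sec:miso} extends \eqref{eq:add} and \eqref{eq:ratio} to dependent transmit antennas.

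\section{A Capacity Lower Bound}
\label{sec:lb}

We do not evaluate $C_G$. Instead, we take the \emph{output} of the Gaussian channel, compress it to meet the peak constraint, and use it as the \emph{input} of the channel with fading $\{H_k\}$.

Write $\mat K=\mat K_n$. For $\mat P=\diag(P_1,\ldots,P_n)$ with nonnegative entries, let
\[
\Phi(\mat P)\triangleq\log\det\bigl(\mat I+\mat K^{1/2}\mat P\mat K^{1/2}\bigr).
\]
When $P_k=|x_k|^2$, this is the log-determinant of the covariance matrix of $Y_1^n$ given $x_1^n$. The function $\Phi$ is concave and nondecreasing, and
\begin{equation}
\Phi(\mat P+\alpha\mat I)\le\Phi(\mat P)+\sum_{k=1}^n\log\Bigl(1+\frac{\alpha}{1+P_k}\Bigr),\qquad\alpha\ge0. \label{eq:incr}
\end{equation}
To see this, raise one entry at a time. By the matrix determinant lemma, the determinant as a function of $P_k$ is proportional to $1+\beta P_k$ for some $0\le\beta\le\mat K_{kk}\le1$. The ratio $(1+\beta(P_k+\alpha))/(1+\beta P_k)$ is largest at $\beta=1$.

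For a bounded input of finite differential entropy, and with $P_k=|X_k|^2$, define
\[
J(X_1^n)\triangleq h(X_1^n)-n\log(\pi e)-\E\Phi(\mat P).
\]

\subsection{From an Output to an Input}

Let $X_1^n$ be any admissible input, and let $V_k=G_kX_k+Z_k$. Since $V_1^n$ is conditionally Gaussian,
\begin{equation}
I(X_1^n;V_1^n)=h(V_1^n)-n\log(\pi e)-\E\Phi(\mat P). \label{eq:IG}
\end{equation}
Let $\tilde X_k$ have the phase of $V_k$ and the squared magnitude
\[
\tilde P_k=\rho\bigl(1-e^{-|V_k|^2/(1+\rho)}\bigr).
\]
Then $\tilde X_1^n$ is admissible. Put $\alpha=\rho/(1+\rho)$. The map $V_k\mapsto\tilde X_k$ is one-to-one with Jacobian $\alpha e^{-|V_k|^2/(1+\rho)}$, and $\E|V_k|^2\le1+\rho$. Hence
\begin{equation}
h(\tilde X_1^n)\ge h(V_1^n)+n\log\alpha-n. \label{eq:jac}
\end{equation}
Moreover, $\tilde P_k\le\alpha|V_k|^2$, so $\E[\tilde P_k\,|\,X_1^n]\le P_k+\alpha$. Jensen's inequality and \eqref{eq:incr} give
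\begin{equation}
\E\Phi(\tilde{\mat P})\le\E\Phi(\mat P+\alpha\mat I)\le\E\Phi(\mat P)+n\log(1+\alpha). \label{eq:jensen}
\end{equation}
Since $(1+\alpha)/\alpha=2+1/\rho$, we obtain from \eqref{eq:IG}--\eqref{eq:jensen} that
\begin{equation}
J(\tilde X_1^n)\ge I(X_1^n;V_1^n)-n\log\bigl(e(2+1/\rho)\bigr). \label{eq:recycle}
\end{equation}

\subsection{The Rate of an Input with a Density}
\label{sec:rate}

We now bound the mutual information in terms of $J$. As in \cite{LM03,L05}, the receiver predicts the fading from past inputs and outputs, and as in \cite{KL06} we discard deep fades. For later use, $H_1^n$ may in this subsection be any square-integrable random vector.

Let $X_1^n$ be bounded and of finite differential entropy. Let $\ev_1,\ldots,\ev_n$ be events of probability $p>0$ that, jointly with $H_1^n$, are independent of $(X_1^n,Z_1^n)$. Assume that $\log|H_k|^2$ is integrable on $\ev_k$.

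Given $X_1^{k-1}=x_1^{k-1}$, let $\hat H_k$ be the best complex-affine estimate of $H_k$ from $Y_1^{k-1}$, and let $\epsilon_k=\epsilon_k(x_1^{k-1})$ be its mean-square error. The linear innovation of $Y_k$ is $(H_k-\hat H_k)x_k+Z_k$. A covariance determinant is the product of the innovation variances, so
\begin{equation}
\Phi(\mat P)=\sum_{k=1}^n\log(1+\epsilon_k|X_k|^2). \label{eq:innov}
\end{equation}

Condition on $X_1^{k-1}=x_1^{k-1}$. Then $X_k$, $Z_k$, and $(H_k,\hat H_k,\ind_{\ev_k})$ are independent, and
\begin{align*}
I(X_k;Y_k,\hat H_k)+\Ent(\ind_{\ev_k})
&\stackrel{\rm(a)}{\ge}p\,I(X_k;Y_k\,|\,\hat H_k,\ev_k)\\
&\stackrel{\rm(b)}{\ge}p\,h(Y_k\,|\,H_k,Z_k,\hat H_k,\ev_k)-p\,h(Y_k-\hat H_kX_k\,|\,X_k,\ev_k)\\
&\stackrel{\rm(c)}{\ge}p\,h(X_k)+\E[\log|H_k|^2;\ev_k]-p\,\E\log\frac{\pi e(1+\epsilon_k|X_k|^2)}{p}.
\end{align*}
Here (a) follows by revealing $\ind_{\ev_k}$ and dropping the contribution of the complement of $\ev_k$; (b) holds because conditioning does not increase entropy; and (c) uses the scaling law of differential entropy, the Gaussian maximum-entropy bound, and $\E[|H_k-\hat H_k|^2\,|\,\ev_k]\le\epsilon_k/p$.

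Let
\[
\eta(p)\triangleq-2p\log p-(1-p)\log(1-p),
\]
and note that $0\le\eta(p)\le3/e$ and $\eta(1)=0$. Averaging over $x_1^{k-1}$ yields
\begin{equation}
I(X_k;Y_1^n|X_1^{k-1})\ge p\Bigl(h(X_k|X_1^{k-1})-\E\log\bigl(\pi e(1+\epsilon_k|X_k|^2)\bigr)\Bigr)+\E[\log|H_k|^2;\ev_k]-\eta(p). \label{eq:letter}
\end{equation}

\subsection{The Lower Bounds of Theorem~\ref{thm:main}}

Take $\ev_k=\{|H_k|^2>t\}$ and $p=\Pr[\ev_1]$, where either $t>0$, or $t=0$ and $L_H>-\infty$. We claim that
\begin{equation}
C_H(\rho)\ge p\bigl(C_G(\rho)-\log6\bigr)+\E[\log|H_1|^2;\ev_1]-\eta(p). \label{eq:master}
\end{equation}
This is trivial if $p=0$. If $\rho\le5$, the right-hand side is not positive, because $C_G(\rho)\le\log6$ and, by Jensen's inequality, $\E[\log|H_1|^2;\ev_1]\le p\log(1/p)\le\eta(p)$. If $\rho>5$, apply \eqref{eq:letter} to $\tilde X_1^n$ and sum over $k$. By \eqref{eq:innov},
\[
C_H(\rho)\ge\frac pnJ(\tilde X_1^n)+\E[\log|H_1|^2;\ev_1]-\eta(p).
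\]
Insert \eqref{eq:recycle}, note that $e(2+1/\rho)<6$, and take the supremum over $X_1^n$ and $n$. This proves \eqref{eq:master}.

The choice $t=0$ gives \eqref{eq:add}, which is trivial when $L_H=-\infty$. The choice $t=6e^{-C_G(\rho)}$ gives \eqref{eq:plus}. Finally, $C_G(\rho)\to\infty$; this follows, for instance, from \eqref{eq:LB} below with $w=\log\rho$. Dividing \eqref{eq:plus} by $C_G(\rho)$ and applying Fatou's lemma proves \eqref{eq:ratio}.

\subsection{The Converse Part of Theorem~\ref{thm:main}}

We adapt the on-off example of \cite{KL10}. Let $p=a/b$ with integers $a,b\ge1$, and form $\{G_k\}$ by interleaving $b$ independent copies of $\{G_k^\circ\}$. This Gaussian process is stationary, and its autocovariance vanishes at lags not divisible by $b$. Its channel consists of $b$ independent parallel channels, so $C_G=C_{G^\circ}$. With $U$ independent and uniform on $\{0,\ldots,b-1\}$, set
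\[
H_k=p^{-1/2}G_k\,\ind\{(k+U)\bmod b<a\}.
\]
Then $\{H_k\}$ and $\{G_k\}$ have the same mean and autocovariance. The spectral distribution function of $\{G_k\}$ is continuous, so $\{G_k\}$ is weakly mixing. It is thus jointly ergodic with the periodic on-off pattern, and $\{H_k\}$ is ergodic. Revealing $U$ to the receiver shows that $C_H(\rho)\le p\,C_{G^\circ}(\rho/p)$.

It remains to check that $C_{G^\circ}(\rho/p)\le C_{G^\circ}(\rho)+\log(1/p)$. Split the noise as $Z_k=Z_k'+Z_k''$, with independent Gaussian parts of variances $p$ and $1-p$. Let $Y_k'=G_k^\circ X_k+Z'_k$ and $Y_k=Y_k'+Z_k''$. For blocks of length $n$,
\[
I(X;Y')-I(X;Y)\le I(X,G^\circ;Z''|Y)\le I(Z'';Z'+Z'')=n\log(1/p).
\]
This proves \eqref{eq:tight} and completes the proof of Theorem~\ref{thm:main}.

\section{A Capacity Upper Bound}
\label{sec:ub}

Assume that $L_H>-\infty$ and $\Delta_H<\infty$. We show that for each $\theta\in(0,1/2]$ there is a constant $c_\theta>0$, depending only on $\theta$ and the law of $|H_1|$, such that
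\begin{equation}
C_H(\rho)\le R(\log\rho+c_\theta)-1+L_H+\Delta_H+(9-L_H)\theta,\qquad\rho\ge1. \label{eq:UB}
\end{equation}
Spreading the input magnitudes over a wide range increases the output entropy, but weak inputs reveal little about the fading. The task is to balance these effects for inputs with arbitrary memory.

\subsection{A Determinant Inequality}

For a positive diagonal matrix $\mat N$, let $\Psi(\mat N)\triangleq\log\det(\mat K+\mat N)$. We shall need that
\begin{equation}
\frac1n\Psi\bigl(\diag(e^{u_1},\ldots,e^{u_n})\bigr)\ge\psi(\bar u),\qquad\bar u=\frac1n\sum_{k=1}^nu_k. \label{eq:toep}
\end{equation}
Expanded in principal minors of $\mat K$, the determinant is a nonnegative combination of exponentials of linear forms in $u_1^n$. Its logarithm is therefore convex in $u_1^n$, in every dimension.

Extend $u_1^n$ periodically and consider its $n$ shifts on a window of length $Mn$. Their average is the constant vector $\bar u$. Each shift consists of $M-1$ complete copies of $u_1^n$ and $n$ further entries. Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. Together with convexity and stationarity, it gives
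\[
\log\det(\mat K_{Mn}+e^{\bar u}\mat I)\le(M-1)\,\Psi\bigl(\diag(e^{u_1},\ldots,e^{u_n})\bigr)+O(1)
\]
as $M\to\infty$. Dividing by $Mn$ and using \eqref{eq:szego} proves \eqref{eq:toep}.

\subsection{Reduction to Quantized Magnitudes}

Fix an admissible input. Put $s=\log(1+\rho)$ and $\ell=2/\theta^2$, and define
\[
S_k=\log(1+|X_k|^2),\quad T_k=\log|Y_k|^2,\quad A_k=\Bigl\lfloor\frac{s-S_k}{\ell}\Bigr\rfloor,\quad N_k=e^{\ell A_k-s}.
\]
Thus $e^{-s}\le N_k\le e^{-S_k}$. Let $\mat N=\diag(N_1,\ldots,N_n)$.

Given $x_1^n$, the entropy of $Y_1^n$ equals $n\log(\pi e)+\Phi(\mat P)$ minus the relative entropy between the output laws under $\{H_k\}$ and $\{G_k\}$. These laws can be generated from the fading observed in noise of variance $e^{-s}$, by multiplying by $x_k$ and adding further noise. The relative entropy is therefore at most $n\Delta_H+o(n)$, uniformly in the input. By \eqref{eq:incr},
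\[
\Phi(\mat P)\ge\Phi(\mat P+\mat I)-\sum_ke^{-S_k}\ge\Psi(\mat N)+\sum_k\bigl(S_k-e^{-S_k}\bigr).
\]
As to the output entropy, polar coordinates give $h(Y_1^n)\le n\log\pi+h(T_1^n)+\sum_k\E T_k$. Jensen's inequality over $Z_k$ gives
\[
\E[T_k\,|\,S_k=u]\le u+\E\log(|H_1|^2+e^{-u}).
\]
Combining these bounds, we obtain
\begin{equation}
I(X_1^n;Y_1^n)\le h(T_1^n)-\E\Psi(\mat N)+\sum_k\E\,r(S_k)+n(L_H-1+\Delta_H)+o(n), \label{eq:u1}
\end{equation}
where
\[
r(u)\triangleq e^{-u}+\E\log\bigl(1+e^{-u}/|H_1|^2\bigr).
\]
Because $L_H>-\infty$, the function $r$ is finite and decreases to zero. Choose $b>0$ with $r(b)\le\theta$, and let $\mathcal B=\{\lfloor(s-u)/\ell\rfloor:0\le u\le b\}$. Then
\begin{equation}
r(S_k)\le\theta+r(0)\ind\{A_k\in\mathcal B\},\qquad|\mathcal B|\le2+b/\ell. \label{eq:u2}
\end{equation}

We next replace $h(T_1^n)$ by the entropy of $A_1^n$. Since $\E e^{T_k-S_k}=1$, we have $\E(T_k-S_k)^+\le1$. Averaging over the phase of the noise shows that
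\begin{equation}
\E\log|a+Z_k|^2\ge\max\{\log|a|^2,-\gamma\},\qquad a\in\mathbb C. \label{eq:subh}
\end{equation}
Treating $|X_k|\ge1$ and $|X_k|<1$ separately, we find that $\E[T_k-S_k]\ge L_H-2$. Thus $\E|T_k-S_k|\le4-L_H$.

Now $A_k$ confines $S_k$ to an interval $\mathcal J$ of length $\ell$. As in the duality method of \cite{LM03}, we bound $h(T_k|A_k)$ by a cross-entropy, here with the density $e^{-\theta\operatorname{dist}(\cdot,\mathcal J)}/(\ell+2/\theta)$. Since $\ell+2/\theta=\ell(1+\theta)$, this yields
\begin{equation}
h(T_1^n)\le\Ent(A_1^n)+\sum_kh(T_k|A_k)\le\Ent(A_1^n)+n\log\ell+n(5-L_H)\theta. \label{eq:u3}
\end{equation}

\subsection{The Entropy of the Magnitudes}

We reveal the $A_k$ one at a time. The past determines a range for $A_k$, and $A_k$ can leave that range only at the price of increasing the determinant. (The idea is loosely related to the container method of \cite{KW82}.)

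Let $\mat N^{(k)}=\diag(N_1,\ldots,N_k,e^{-s},\ldots,e^{-s})$, and define
\[
v_k\triangleq\frac{1}{\bigl[(\mat K+\mat N^{(k-1)})^{-1}\bigr]_{kk}},\qquad w_k\triangleq s+\log v_k,\qquad\bar w\triangleq\frac1n\sum_k\E w_k.
\]
Then $w_k$ is a function of $A_1^{k-1}$, and $w_k\ge0$ because $\mat K+\mat N^{(k-1)}\succeq e^{-s}\mat I$. By the matrix determinant lemma,
\begin{equation}
\xi_k\triangleq\Psi(\mat N^{(k)})-\Psi(\mat N^{(k-1)})=\log\bigl(1+(e^{\ell A_k}-1)e^{-w_k}\bigr)\ge(\ell A_k-w_k)^+. \label{eq:xi}
\end{equation}
With $c\triangleq1/\theta+\ell+(2\ell+b)e^{r(0)}$, it follows that
\begin{align}
\Ent(A_k|A_1^{k-1})+r(0)\Pr[A_k\in\mathcal B]-\theta\,\E\xi_k
&\stackrel{\rm(a)}{\le}\E\log\sum_{j\ge0}e^{r(0)\ind\{j\in\mathcal B\}-\theta(\ell j-w_k)^+}\nonumber\\
&\stackrel{\rm(b)}{\le}\E\log\Bigl(|\mathcal B|e^{r(0)}+1+\frac{w_k+1/\theta}{\ell}\Bigr)\nonumber\\
&\le\E\log(w_k+c)-\log\ell. \label{eq:u4}
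\end{align}
Here (a) uses \eqref{eq:xi} and the inequality $\Ent(A)+\E g(A)\le\log\sum_je^{g(j)}$, applied conditionally on $A_1^{k-1}$. In (b) we set aside the terms with $j\in\mathcal B$ and compare the sum of a nonincreasing function with its integral.

The $\xi_k$ add up to $\Psi(\mat N)-\Psi(e^{-s}\mat I)$. We sum \eqref{eq:u4} over $k$, use the concavity of the logarithm, and combine the result with \eqref{eq:u1}, \eqref{eq:u2}, and \eqref{eq:u3}:
\begin{equation}
\frac1nI(X_1^n;Y_1^n)\le\log(\bar w+c)-\frac{\theta\,\Psi(e^{-s}\mat I)+(1-\theta)\,\E\Psi(\mat N)}{n}+L_H-1+\Delta_H+(6-L_H)\theta+o(1). \label{eq:u5}
\end{equation}

It remains to show that a large $\bar w$ forces a large determinant. Let $\mat V=\diag(v_1,\ldots,v_n)$. Since $\mat N\succeq\mat N^{(k-1)}$, we have $[(\mat K+\mat N)^{-1}]_{kk}\le1/v_k$. The monotonicity and concavity of $\log\det$ thus give
\[
\Psi(\theta\mat V)\le\Psi(\mat N+\theta\mat V)\le\Psi(\mat N)+\theta\tr\bigl((\mat K+\mat N)^{-1}\mat V\bigr)\le\Psi(\mat N)+n\theta.
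\]
Apply \eqref{eq:toep} to $\theta\mat V$ and to $e^{-s}\mat I$. Because $\psi$ is convex and increasing,
\begin{align}
\frac{\theta\,\Psi(e^{-s}\mat I)+(1-\theta)\,\E\Psi(\mat N)}{n}
&\ge\theta\,\psi(-s)+(1-\theta)\,\psi(\bar w-s+\log\theta)-\theta\nonumber\\
&\ge\psi\bigl((1-\theta)\bar w-s+\log\theta\bigr)-\theta. \label{eq:u6}
\end{align}
Put $w=(1-\theta)\bar w+c$. Then $\log(\bar w+c)\le\log w-\log(1-\theta)\le\log w+2\theta$. By \eqref{eq:u6}, the first two terms on the right-hand side of \eqref{eq:u5} add up to at most
\[
\log w-\psi\bigl(w-(s+c-\log\theta)\bigr)+3\theta\le R(s+c-\log\theta)+3\theta.
\]
This no longer depends on the input. Letting $n\to\infty$ and noting that $s\le\log\rho+1$ for $\rho\ge1$, we obtain \eqref{eq:UB} with $c_\theta=c+1-\log\theta$.

\section{Asymptotic Analysis}
\label{sec:asym}

To prove Theorem~\ref{thm:exact}, we match \eqref{eq:UB} using the log-uniform inputs of \cite{LM03}. Assume only that $L_H>-\infty$, and now let $s=\log\rho$. Let the inputs be IID and circularly-symmetric, with $\log|X_k|^2$ uniform on $[s-w,s]$. Then
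\begin{align*}
h(Y_1^n)&\ge h(Y_1^n|H_1^n,Z_1^n)=n\bigl(\log\pi+\log w+\E\log|X_1|^2+L_H\bigr),\\
h(Y_1^n|X_1^n)&\le n\,\E\log|X_1|^2+h\bigl(H_1^n+e^{(w-s)/2}Z_1^n\bigr).
\end{align*}
The second line follows by dividing $Y_k$ by $X_k$ and then adding independent noise so that each noise variance equals $e^{w-s}$. In view of \eqref{eq:Delta},
\begin{equation}
C_H(e^s)\ge\log w-\psi(w-s)-1+L_H+\Delta(w-s),\qquad w>0. \label{eq:LB}
\end{equation}

The derivative
\[
\psi'(u)=\int_{-1/2}^{1/2}\frac{e^u}{F'(\lambda)+e^u}\,\mathrm d\lambda
\]
is nondecreasing and takes values in $(0,1]$. By dominated convergence and \eqref{eq:prelog}, it tends to $\Pi_G$ as $u\to-\infty$. The maximum in \eqref{eq:R} is attained at the solution $w(s)$ of $w\,\psi'(w-s)=1$. For any fixed $u$, the inequality $w(s)-s\ge u$ implies $s+u\le w(s)\le1/\psi'(u)$, which fails for large $s$. Hence
\begin{equation}
w(s)-s\to-\infty\qquad\text{as }s\to\infty. \label{eq:escape}
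\end{equation}
Choosing $w=w(s)$ in \eqref{eq:LB} therefore gives
\begin{equation}
\varliminf_{\rho\to\infty}\bigl\{C_H(\rho)-R(\log\rho)\bigr\}\ge-1+L_H+\Delta_H, \label{eq:liminf}
\end{equation}
also when $\Delta_H=\infty$.

For fixed $a>0$, using $w(s+a)$ as a candidate in the definition of $R(s)$ shows that
\[
R(s+a)-R(s)\le a\,\psi'\bigl(w(s+a)-s\bigr),
\]
and by \eqref{eq:escape} the right-hand side tends to $a\Pi_G$. If $\Delta_H<\infty$, then \eqref{eq:UB} yields
\begin{equation}
\varlimsup_{\rho\to\infty}\bigl\{C_H(\rho)-R(\log\rho)\bigr\}\le-1+L_H+\Delta_H+c_\theta\Pi_G+(9-L_H)\theta. \label{eq:limsup}
\end{equation}
Part (a) follows by applying \eqref{eq:liminf} and \eqref{eq:limsup} to $\{H_k\}$ and $\{G_k\}$, since both capacities are bounded on bounded sets of SNRs. In part (b) we have $\Pi_G=0$, and \eqref{eq:exact} follows upon letting $\theta\downarrow0$. This proves Theorem~\ref{thm:exact}.

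As an example, take zero-mean Gaussian fading of spectral density $\kappa e^{-1/\lambda^2}$, where $\kappa$ normalizes the variance. This fading is not regular. We have $L_G=-\gamma$ and
\[
-\psi(-s)=\int_{-1/2}^{1/2}\min\{\lambda^{-2}-\log\kappa,\,s\}\,\mathrm d\lambda+o(1)=4\sqrt s-4-\log\kappa+o(1).
\]
The function $\log w+4\sqrt{s-w}$ is maximized at $w\sim\sqrt s/2$, so \eqref{eq:exact} and \eqref{eq:escape} give
\[
C_G(\rho)=4\sqrt{\log\rho}+\tfrac12\log\log\rho-6-\gamma-\log(2\kappa)+o(1).
\]

\section{Dependent Transmit Antennas}
\label{sec:miso}

Consider now the channel
\[
Y_k=\mathbf H_k^{\mathsf T}\mathbf x_k+Z_k,\qquad\|\mathbf x_k\|^2\le\rho,
\]
where $\{\mathbf H_k\}$ is a stationary vector process with $0<\E\|\mathbf H_1\|^2<\infty$. Let $\{\mathbf G_k\}$ be Gaussian and circularly-symmetric about its mean, with the same mean and matrix-valued autocovariance. The capacities $C_{\mathbf H}$ and $C_{\mathbf G}$ are defined as in \eqref{eq:cap}. With $q(\mathbf x)\triangleq\E|\mathbf H_1^{\mathsf T}\mathbf x|^2$, let
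\[
p_*\triangleq\inf_{q(\mathbf x)>0}\Pr[\mathbf H_1^{\mathsf T}\mathbf x\ne0],\qquad
\Lambda\triangleq\sup_{q(\mathbf x)>0}\E\log\frac{q(\mathbf x)}{|\mathbf H_1^{\mathsf T}\mathbf x|^2}\in[0,\infty].
\]

\begin{theorem}\label{thm:miso}
For every such fading process,
\begin{align}
C_{\mathbf H}(\rho)&\ge C_{\mathbf G}(\rho)-\Lambda-\log(22+4\Lambda)-3,\qquad\rho>0, \label{eq:misoadd}\\
\varliminf_{\rho\to\infty}\frac{C_{\mathbf H}(\rho)}{C_{\mathbf G}(\rho)}&\ge p_*. \label{eq:misoratio}
\end{align}
\end{theorem}

In particular, Gaussian fading has the smallest pre-log among the laws for which $\mathbf H_1$ has a density, however the antennas depend on each other. The result of \cite[Sec.~6]{KL10} requires independent antennas, although it does cover some laws with $p_*<1$. Our proof needs no formula for the Gaussian pre-log.

Fix an admissible input $\mathbf X_1^n$. Let $\mat K(\mathbf x_1^n)$ be the covariance matrix of $(\mathbf H_k^{\mathsf T}\mathbf x_k)_{k\le n}$, and put
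\[
q_k=q(\mathbf X_k),\quad B_k=\lfloor\log(1+q_k)\rfloor,\quad Q=\sum_k\E\log(1+q_k)-\E\log\det\bigl(\mat I+\mat K(\mathbf X_1^n)\bigr).
\]
The outputs $V_k$ of the Gaussian channel satisfy $\E[|V_k|^2\,|\,B_k]\le e^{B_k+1}$. Therefore
\begin{equation}
I(\mathbf X_1^n;V_1^n)\le\Ent(B_1^n)+\sum_kh(V_k|B_k)-h(V_1^n|\mathbf X_1^n)\le\Ent(B_1^n)+Q+n. \label{eq:m1}
\end{equation}
Over the channel with fading $\{\mathbf H_k\}$ we send $W_k\mathbf X_k$, where the $W_k$ are IID, uniform on the unit disc, and independent of everything else. This input is admissible, so by the chain rule
\begin{equation}
nC_{\mathbf H}(\rho)\ge I(B_1^n;Y_1^n)+I(W_1^n;Y_1^n|\mathbf X_1^n). \label{eq:m2}
\end{equation}

We begin with the second term. Suppose that $p\in(0,1]$ and $L\in[0,\infty)$ have the following property: for every $\mathbf x$ with $q(\mathbf x)>0$ there is an event $\ev$, determined by $\mathbf H_1$ and independent randomness, such that
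\begin{equation}
\Pr[\ev]=p,\qquad\E\Bigl[\log\frac{|\mathbf H_1^{\mathsf T}\mathbf x|^2}{q(\mathbf x)};\ev\Bigr]\ge-L. \label{eq:pL}
\end{equation}
Given $\mathbf X_1^n=\mathbf x_1^n$, we apply Section~\ref{sec:rate} to the input $W_1^n$ and the fading $\mathbf H_k^{\mathsf T}\mathbf x_k$. Let $\phi_k=\E\log(1+\epsilon_k|W_k|^2)$. Then
\[
I(W_k;Y_1^n\,|\,W_1^{k-1},\mathbf X_1^n=\mathbf x_1^n)\ge p\bigl(\log(1+q_k)-\phi_k\bigr)-\log(2e)-L-\eta(p).
\]
For $q_k\ge1$ this follows from \eqref{eq:letter}, because $h(W_k)=\log\pi$ and $2q_k\ge1+q_k$. For $q_k<1$ the right-hand side is negative. By \eqref{eq:innov} and $|W_k|\le1$, we have $\sum_k\phi_k\le\log\det(\mat I+\mat K(\mathbf x_1^n))$. Hence
\begin{equation}
I(W_1^n;Y_1^n|\mathbf X_1^n)\ge pQ-n\bigl(\log(2e)+L+\eta(p)\bigr). \label{eq:m3}
\end{equation}
To treat the first term in \eqref{eq:m2}, define
\[
\tau_k=\log\frac{1+|Y_k|^2}{1+q_k},\qquad M_k=B_k-\lfloor\log(1+|Y_k|^2)\rfloor.
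\]
Then $|M_k|\le|\tau_k|+1$, and $(Y_k,M_k)$ determines $B_k$.

\emph{Proof of \eqref{eq:misoadd}.} We may assume that $\Lambda<\infty$. Then \eqref{eq:pL} holds with $p=1$ and $L=\Lambda$. Since $\E e^{\tau_k}\le2$ and $\tau^+\le e^{\tau-1}$, we have $\E\tau_k^+\le1$. If $q_k<1$, then $\tau_k\ge-\log2$. If $q_k\ge1$, then \eqref{eq:subh} and $\E\log|W_k|^2=-1$ give $\E[\tau_k|\mathbf X_k]\ge-\Lambda-1-\log2$. It follows that $\E|M_k|\le5+\Lambda$.

An integer random variable with mean absolute value at most $m$ has entropy at most $1+\log(2m+1)$, as one sees by comparison with the law proportional to $e^{-|j|/m}$. Thus
\[
I(B_1^n;Y_1^n)\ge\Ent(B_1^n)-\sum_k\Ent(M_k)\ge\Ent(B_1^n)-n\bigl(1+\log(11+2\Lambda)\bigr).
\]
Combining this with \eqref{eq:m1}, \eqref{eq:m2}, and \eqref{eq:m3} proves \eqref{eq:misoadd}.

\emph{Proof of \eqref{eq:misoratio}.} We may assume that $p_*>0$. Fix $0<p<p'<p_*$. Modulo the null space of $q$, the set $\{q(\mathbf x)=1\}$ is compact. The sets $\{\mathbf x:\Pr[|\mathbf H_1^{\mathsf T}\mathbf x|^2>t]>p'\}$ are open by Fatou's lemma, increase as $t\downarrow0$, and cover it. Hence there is a $t\in(0,1]$ such that
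\[
\Pr\bigl[|\mathbf H_1^{\mathsf T}\mathbf x|^2\ge t\,q(\mathbf x)\bigr]\ge p'\qquad\text{for all }\mathbf x.
\]
Thinning this event by an independent coin gives \eqref{eq:pL} with $L=\log(1/t)$.

By Markov's inequality, there is a constant $\beta$, independent of the input and of $\rho$, such that the event
\[
\bigl\{tq_k\le|\mathbf H_k^{\mathsf T}\mathbf X_k|^2\le\beta q_k,\ |W_k|\ge1/\beta,\ |Z_k|\le\beta\bigr\}
\]
has conditional probability at least $p$ given $\mathbf X_1^n$. On this event, $|M_k|$ is at most a constant $m=m(t,\beta)$, because $1+|a+z|^2$ and $1+|a|^2$ differ by a factor of at most $2(1+|z|^2)$. Thin it to an event $\mathcal F_k$ whose conditional probability is exactly $p$. Then $\mathcal F_k$ is independent of $\mathbf X_1^n$, and
\[
I(B_k;Y_k|B_1^{k-1})\ge p\,I(B_k;Y_k|B_1^{k-1},\mathcal F_k)-\log2\ge p\,\Ent(B_k|B_1^{k-1})-\log(4m+2).
\]
Summing over $k$ gives $I(B_1^n;Y_1^n)\ge p\,\Ent(B_1^n)-n\log(4m+2)$. Together with \eqref{eq:m1}, \eqref{eq:m2}, and \eqref{eq:m3}, this shows that $C_{\mathbf H}(\rho)-p\,C_{\mathbf G}(\rho)$ is bounded below uniformly in $\rho$. Signaling in one fixed direction shows that $C_{\mathbf G}(\rho)\to\infty$. Letting $p\uparrow p_*$ completes the proof.

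\section{Summary and Conclusion}

On a single-antenna channel with $\E|H_1|^2=1$, modeling stationary fading by the Gaussian process of the same mean and spectrum overestimates the capacity by at most $\log6-\E\log|H_1|^2$ nats, whatever the SNR and the spectrum. With no condition on deep fades, at least the fraction $\Pr[H_1\ne0]$ of the Gaussian capacity is achieved at high SNR. Similar bounds hold for dependent transmit antennas.

Among the single-antenna laws with finite $\E\log|H_1|^2$, those within a bounded gap of the Gaussian capacity are exactly the ones with $\Delta_H<\infty$. When the Gaussian pre-log is zero, \eqref{eq:exact} gives their capacity up to a vanishing term.

We do not claim that the constant $\log6$ is optimal. We have not determined the limiting gap when the Gaussian pre-log is positive, nor treated more than one receive antenna.

\end{document}
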